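# PROBABILISTIC OUTPUT CODES FOR QUANTUM FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the feature of an example is a quantum state, binary classifiers are measurements that cannot all be applied to it, so an output code cannot be decoded in the usual way. We show that the *relative* error guarantee of probabilistic error correcting output codes (PECOC) nevertheless survives. For an even number $n$ of classes and any finite dimension, binary measurements with average relative error at most $\epsilon$ determine, together with $\epsilon$, a multiclass measurement with relative error at most $(1-\frac1n)2\sqrt{2\epsilon}$. For $\epsilon\le\frac18$ this is exactly the classical worst case. This decoder is not claimed to be efficient.

A second, adaptive reduction is efficient, provided the binary classifiers are circuits that can be run backwards and under control. Its relative error is $O(\delta+\epsilon/\delta)$. Its expected circuit size is polynomial in $1/\delta$, $\log n$, the number of qubits and the size of the classifiers. Both results also reduce optimal decoding of qubit codes to binary classification.

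## 1. Background

An output code [8] learns an $n$-valued label through questions of the form "does the label lie in the subset $s$?" The PECOC reduction [19] estimates the probability of each subset by Probing [15], combines the estimates, and predicts the most probable label. Its guarantee concerns *relative error*, which is the error rate minus the least possible error rate. Relative error $\epsilon$ on the binary problems gives relative error at most $2\sqrt{2\epsilon}$ on the multiclass problem, however noisy that problem is and however many classes it has.

This makes binary classification a sufficient primitive for multiclass prediction. The argument has one hidden assumption, namely that a feature can be read as often as we like. That fails for a quantum feature, such as a received optical signal or a noisy quantum memory. Is binary classification still sufficient there?

For *absolute* error the answer is known, from the quantum Goldreich–Levin theorem.

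**Theorem 1.1.** [2] *(Absolute error) Let $n$ be a power of two. If circuits predict the $n$ parities of the label with average error rate $e\le\frac12$, then running them in superposition predicts the label with error rate at most $4e$.*

The Fourier coefficients of the binary observables are the Kraus operators of the predictor, and Cauchy–Schwarz gives accuracy at least $(1-2e)^2$. Lee and Lami [16] recently bounded the multiclass error by the pairwise errors with the sharp coefficient four. Bounds of this kind do not certify a nearly optimal classifier on a noisy problem. The obvious routes to a relative error bound each meet an obstacle.

(1) The PECOC estimates become noncommuting operators. They cannot be read together, and they have no argmax. For three or more classes, the optimal measurement solves a semidefinite program with no known closed form.

(2) The pretty good measurement [3] and its relatives [17, 21] have closed forms and, in some cases, quantum algorithms [12]. Their general guarantee is the *square* of the optimal accuracy. With no feature and class probabilities $(\frac34,\frac14)$, the pretty good measurement has accuracy $\frac58$.

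(3) Iterative methods for the true optimum [14, 21] operate on explicit matrices, whose size is exponential in the number of qubits.

Our first theorem says that the classifiers trained by PECOC already contain everything needed.

**Theorem 1.2.** *(One round error efficiency) Fix an even $n$, a balanced code (Section 2), a finite dimensional feature space, classifiers for the PECOC binary problems, and $\epsilon\ge0$. There is a measurement, depending only on these, with relative error at most*
$$\left(1-\tfrac1n\right)2\sqrt{2\epsilon}$$
*on every problem for which the average relative binary error is at most $\epsilon$. For $\epsilon\le\frac18$, no decoder of these binary problems has a better worst case, even for classical features.*

That decoder uses the binary measurements as matrices. Our second theorem obtains the same exponent with an explicit circuit, by letting later binary problems depend on earlier classifiers.

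**Theorem 1.3.** *(Efficient error transform) Suppose that binary classifiers are unitary circuits which can be run backwards and under control. For each $0<\delta\le\frac12$, there is an adaptive reduction from $n$-class problems on $q$ qubits to $O(\delta^{-11})$ binary problems with relative error at most*
$$300\,\delta+700\,\epsilon/\delta,$$
*where $\epsilon$ is the average relative binary error. Each binary example is made from one multiclass example. The expected number of gates used to make an example or a prediction is polynomial in $1/\delta$, $\log n$, $q$ and the largest classifier size.*

Taking $\delta=\sqrt\epsilon$ gives relative error $O(\sqrt\epsilon)$. The constants depend on neither the dimension nor $n$, and both may be exponentially large. We know of no earlier published relative error transform for quantum features.

The label can be quantum too.

**Corollary 1.4.** *(Decoding) For any code on $\ell\ge1$ logical qubits and any noise channel with finite dimensional output, finding a recovery channel reduces to classification with $n=4^\ell$. The shortfall from the optimal entanglement fidelity equals the relative error of the classifier. Hence Theorems 1.2 and 1.3, each under its own hypotheses, bound that shortfall.*

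One classical property is lost. With classical features, the all-pairs code is consistent and has finitely many columns.

**Theorem 1.5.** *(Inconsistency) For $n\ge3$, no finite output code, weighted or not, has a consistent decoder when the feature is a single qubit.*

### 1.1. Structure.

We proceed in four steps.

(1) Sections 2 and 3 define and analyze the one round reduction.
(2) Sections 4 and 5 do the same for the efficient reduction.
(3) Sections 6 and 7 prove the lower bound and the inconsistency of finite codes.
(4) Section 8 treats short codes and quantum labels.

## 2. The One Round Reduction

A *problem* is a tuple $D=(\rho_1,\dots,\rho_n)$ of positive semidefinite operators on a finite dimensional space $X$, where $\rho=\sum_y\rho_y$ has trace one. An example is a label $y$, drawn with probability $\operatorname{tr}\rho_y$, together with one copy of the state $\rho_y/\operatorname{tr}\rho_y$. Diagonal operators give ordinary classification.

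A classifier is a measurement $M=(M_y)$, with $M_y\ge0$ and $\sum_yM_y=I$. Put
$$\operatorname{acc}(M,D)=\sum_y\operatorname{tr}M_y\rho_y,\qquad \operatorname{opt}(D)=\max_M\operatorname{acc}(M,D).$$
The relative error is $\operatorname{opt}(D)-\operatorname{acc}(M,D)$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Logarithms are natural.

A binary problem with labels $\pm1$ has a *signed operator* $\Delta=\rho_{+1}-\rho_{-1}$. A binary classifier is an operator $0\le T\le I$ for the outcome $+1$, or equivalently the observable $O=2T-I$. Its relative error is
$$\operatorname{tr}\Delta_+-\operatorname{tr}T\Delta=\tfrac12\left(\|\Delta\|_1-\operatorname{tr}O\Delta\right),$$
where $\Delta_+$ and $\Delta_-$ denote the positive and negative parts of $\Delta$.

For a subset $s$ of the labels, let $\rho_s=\sum_{y\in s}\rho_y$. Let $\chi_s(y)$ be $1$ on $s$ and $-1$ elsewhere. A *balanced code* is a distribution on subsets of size $n/2$ such that
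$$\mathbb E_s\,\chi_s(y)\chi_s(y')=-\frac1{n-1}\qquad(y\ne y').$$
The uniform distribution on half-size subsets is an example. So are the nonconstant columns of a Hadamard code. An odd $n$ is handled by adding an empty class.

**Algorithm 1** Train(examples, binary learner, code)

(1) For each subset $s$ in the code and each threshold $t\in[0,1]$:
  (a) Relabel each example $(x,y)$ by $\chi_s(y)$.
  (b) Keep a label $+1$ with probability $1-t$, and a label $-1$ with probability $t$. Otherwise replace the label by a fair coin.
  (c) Learn a classifier $T_{s,t}$.
(2) Return $\{T_{s,t}\}$.

This is PECOC training with the importance weights of Probing realized by randomization. The feature is never touched. Problem $(s,t)$ has signed operator $\rho_s-t\rho$. Assuming that $T_{s,t}$ is measurable in $t$, the average relative binary error on $D$ is
$$e(D)=\mathbb E_s\int_0^1\Big[\operatorname{tr}(\rho_s-t\rho)_+-\operatorname{tr}T_{s,t}(\rho_s-t\rho)\Big]dt .$$

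**Algorithm 2** Decode(classifiers $\{T_{s,t}\}$, bound $\epsilon$)

(1) Let $\mathcal S$ be the set of all problems $D$ on $X$ with $e(D)\le\epsilon$.
(2) Return a measurement $M$ minimizing $\sup_{D\in\mathcal S}\,[\operatorname{opt}(D)-\operatorname{acc}(M,D)]$.

The decoder sees no data. The set $\mathcal S$ may contain very different problems, and we must show that one measurement serves all of them.

## 3. Proof of the One Round Theorem

A tilde marks an operator on $X\otimes Z$, and a bar marks its partial trace over $Z$. Write $\mathrm{KL}$ for quantum relative entropy. We use two published facts.

**(F1)** (Frenkel [10], in the form of [13, Corollary 1].) If states satisfy $u_0\rho\le\tau\le u_1\rho$, then
$$\mathrm{KL}(\tau\|\rho)=\int_{u_0}^{u_1}\operatorname{tr}(\tau-u\rho)_-\,\frac{du}u+\log u_1+1-u_1 .$$

**(F2)** (Sutter, Berta and Tomamichel [20, Section 4], followed by Pinsker's inequality.) For each state $\tilde\rho$ there is a channel $\mathcal R$ from $X$ to $X\otimes Z$, depending only on $\tilde\rho$, with $\mathcal R(\bar\rho)=\tilde\rho$. Every state $\tilde\tau$ supported within the support of $\tilde\rho$ satisfies
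$$\mathrm{KL}(\tilde\tau\|\tilde\rho)-\mathrm{KL}(\bar\tau\|\bar\rho)\ge\tfrac12\|\tilde\tau-\mathcal R(\bar\tau)\|_1^2 .$$

The next lemma replaces the Probing guarantee. It is an infinitesimal form of Jenčová's argument [13, Theorem 5], and is essentially the Fisher information recovery bound of Gao, Li, Marvian and Rouzé [11].

**Lemma 3.1.** *For $0\le\tilde A\le\tilde\rho$, let $h(t)=\operatorname{tr}(\tilde A-t\tilde\rho)_+-\operatorname{tr}(\bar A-t\bar\rho)_+$. Then*
$$\|\tilde A-\mathcal R(\bar A)\|_1^2\le2\int_0^1h(t)\,dt .$$

*Proof.* Let $p=\operatorname{tr}\tilde A$. For $0<\lambda<1$, define the state $\tilde\tau=\tilde\rho+\lambda(\tilde A-p\tilde\rho)$. It lies between $(1-\lambda p)\tilde\rho$ and $(1+\lambda-\lambda p)\tilde\rho$.

Apply (F1) before and after the partial trace, and substitute $u=1+\lambda(t-p)$. Then $\tilde\tau-u\tilde\rho=\lambda(\tilde A-t\tilde\rho)$. The partial trace preserves the trace, so the traces of the positive and negative parts drop by the same amount. Thus
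$$\mathrm{KL}(\tilde\tau\|\tilde\rho)-\mathrm{KL}(\bar\tau\|\bar\rho)=\lambda^2\int_0^1\frac{h(t)\,dt}{1+\lambda(t-p)} .$$
By (F2), this is at least $\frac{\lambda^2}2\|\tilde A-\mathcal R(\bar A)\|_1^2$. Divide by $\lambda^2$ and let $\lambda\to0$. ∎

*Proof of the upper bound in Theorem 1.2.* The set of measurements is compact and convex, and relative error is affine in the measurement. By compactness, it suffices to serve finitely many problems $D^z=(\rho^z_y)\in\mathcal S$. By the minimax theorem, it then suffices to find, for each prior $\pi$ on $z$, a measurement whose average relative error meets the bound.

Define two problems, one revealing $z$ and one hiding it:
$$\tilde\rho_y=\sum_z\pi_z\,\rho_y^z\otimes|z\rangle\langle z|,\qquad \bar\rho_y=\sum_z\pi_z\,\rho^z_y .$$
Since $\operatorname{opt}(\tilde D)=\sum_z\pi_z\operatorname{opt}(D^z)$, the optimal measurement for $\bar D$ has average relative error $\operatorname{opt}(\tilde D)-\operatorname{opt}(\bar D)$. We bound this difference.

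First, knowing $z$ helps little on the binary problems, because $T_{s,t}$ works without it. Precisely,
$$h_s(t):=\operatorname{tr}(\tilde\rho_s-t\tilde\rho)_+-\operatorname{tr}(\bar\rho_s-t\bar\rho)_+\le\sum_z\pi_z\Big[\operatorname{tr}(\rho^z_s-t\rho^z)_+-\operatorname{tr}T_{s,t}(\rho^z_s-t\rho^z)\Big].$$
Hence $\mathbb E_s\int_0^1h_s\le\epsilon$.

Next, the channel $\mathcal R$ is the same for every subset. Let $E_y=\tilde\rho_y-\mathcal R(\bar\rho_y)$ and $E_s=\sum_{y\in s}E_y$. We have $\sum_yE_y=0$. Lemma 3.1 and Jensen's inequality give
$$\mathbb E_s\|E_s\|_1\le\sqrt{2\epsilon}. \tag{1}$$

Finally, let $N$ be optimal for $\tilde D$. Applying $\mathcal R$ and then $N$ is a classifier for $\bar D$, so
$$\operatorname{opt}(\tilde D)-\operatorname{opt}(\bar D)\le\sum_y\operatorname{tr}N_yE_y. \tag{2}$$
The operator $N_s=\sum_y\chi_s(y)N_y$ has norm at most one, and $\sum_y\chi_s(y)E_y=2E_s$. Using the balance of the code and $\sum_yE_y=0$,
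$$2\,\mathbb E_s\operatorname{tr}N_sE_s=\sum_{y,y'}\mathbb E_s[\chi_s(y)\chi_s(y')]\operatorname{tr}N_yE_{y'}=\frac n{n-1}\sum_y\operatorname{tr}N_yE_y. \tag{3}$$
The left side is at most $2\sqrt{2\epsilon}$ by (1). Now (2) gives the bound. ∎

## 4. The Efficient Reduction

The efficient reduction climbs a smoothed accuracy by Frank–Wolfe steps [9], each supplied by a binary classifier. Accuracy itself has bad stationary points, since a label that is never predicted has zero gradient. We remove them with a smoothing and a second, exploratory step. The unsmoothed polar step is the one underlying [14, 21].

Pad $n$ to a power of two. Fix $0<\delta\le\frac12$ and let $\theta=\delta^2$.

### 4.1. Predictors.

A *predictor* is a contraction
$$V=\sum_y|y\rangle\otimes V_y:\ X\to K=\mathbb C^n\otimes\mathcal G,$$
where $\mathcal G$ consists of $X$ and some further qubits. Put $M_y=V_y^\dagger V_y$, so that $\sum_yM_y\le I$, and put $\operatorname{acc}(V)=\sum_y\operatorname{tr}M_y\rho_y$. Let $J:X\to K$ and $\iota:X\to\mathcal G$ denote padding with zero qubits.

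A circuit *carries out* a contraction if it pads its input, applies a unitary, and has that contraction as the branch on which designated ancillas are zero. Running a circuit for $V$ and reading the label register gives accuracy at least $\operatorname{acc}(V)$.

### 4.2. The smoothing.

Let $g$ be the inverse on $[0,\infty)$ of the increasing function
$$f(u)=u-(1-\theta)\,\delta\log(1+u/\delta).$$

**Lemma 4.1.** *The function $g$ is operator monotone. For $m\in[0,1]$:*

*(a) $m\ge\big(\sqrt{g(m)+\delta}-\sqrt\delta\big)^2$, $\ g(m)\le3$, and $mg'(m)\le m+\delta$.*

*(b) $g(m)=\sum_{k\ge1}c_k\big(1-(1-m)^k\big)$, where $c_1\ge c_2\ge\dots\ge0$ and*
$$\sum_kkc_k=\frac1\theta,\qquad \sum_kk(k-1)c_k\le\delta^{-7},\qquad 1\le\mu:=\sum_k\sqrt k\,c_k\le5 .$$

*Proof.* Starting from zero, iterate $g\mapsto m+(1-\theta)\delta\log(1+g/\delta)$. This is a contraction with fixed point $g(m)$. Every iterate is operator monotone in $m$, so the limit is too.

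(a) Let $u=g(m)$ and $z=\sqrt{1+u/\delta}$. Then
$$m\ge\delta(z^2-1-2\log z)\ge\delta(z-1)^2.$$
This is the first claim, and it gives $g(m)\le m+2\sqrt{\delta m}\le3$. Also $f'(u)\ge u/(u+\delta)$ and $m\le u$, so $mg'(m)\le m(1+\delta/u)\le m+\delta$ for $m>0$.

(b) By Löwner's theorem [5, Chapter V], $g(m)=\kappa m+\int_0^\infty\frac m{m+\tau}\,d\nu(\tau)$ for some $\kappa\ge0$ and positive measure $\nu$. Expanding in $1-m$ gives the series, with nonincreasing coefficients
$$c_k=\kappa\,\mathbf 1_{k=1}+\int\tau(1+\tau)^{-k-1}d\nu(\tau).$$
The first two sums are $g'(0)=1/\theta$ and $-g''(0)=f''(0)/f'(0)^3\le\delta^{-7}$. Also $\mu\ge g(1)\ge1$.

For the upper bound, use $\sqrt k=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-kv})v^{-3/2}dv$, which gives
$$2\sqrt\pi\,\mu=\int_0^\infty g(1-e^{-v})\,v^{-3/2}dv .$$
Bound $g(1-e^{-v})$ by $v/\theta$ on $[0,\delta^5]$, by $v+2\sqrt{\delta v}$ on $[\delta^5,1]$, and by $1+2\sqrt\delta$ afterwards. The integral is at most $4+6\sqrt\delta+10\sqrt\delta\log(1/\delta)<16$. ∎

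The potential is
$$\Phi(V)=\sum_y\operatorname{tr}\rho_y\,g(M_y)\in[0,3].$$
Its gradient with respect to $M_y$ is
$$\nabla_y=\sum_{i,j\ge0}c_{i+j+1}(I-M_y)^i\rho_y(I-M_y)^j. \tag{4}$$
Operator monotonicity gives $\nabla_y\ge0$. Also $\operatorname{tr}\nabla_y=\operatorname{tr}\rho_yg'(M_y)\le\operatorname{tr}\rho_y/\theta$. So the operators $\sigma_y=\theta\nabla_y$ form a problem $\sigma$ of total trace at most one. Define
$$\Gamma=\sum_y|y\rangle\otimes V_y\nabla_y,\qquad \Gamma'=\sum_y|y\rangle\otimes\iota\,\sigma_y .$$

### 4.3. The binary problems.

A binary classifier can perform a linear maximization over contractions. The idea is a Hadamard test, closely related to the connections among distinguishing, swapping and Uhlmann transformations in [1, 6].

**Lemma 4.2.** *Suppose that, given $y$, we can carry out random contractions $L_y:X\to K$ and $R_y:X\to X$. Let $C=\mathbb E\sum_yL_y\rho_yR_y^\dagger$. There is a binary problem, each example of which is made from one multiclass example, such that a classifier with relative error $\epsilon'$ yields a contraction $W:X\to K$ with*
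$$\operatorname{Re}\operatorname{tr}W^\dagger C=\|C\|_1-2\epsilon' .$$
*Carrying out $W$ takes one forward and one backward run of the classifier.*

*Proof.* Draw a uniform label $b=\pm1$ and prepare a control qubit in $(|0\rangle+b|1\rangle)/\sqrt2$. Carry out $JR_y$ on branch $0$ and $L_y$ on branch $1$. Measure the ancillas. If they are all zero, the new feature is the control qubit together with $K$. Otherwise it is a fixed state.

The probability of the second case does not depend on $b$. Hence the signed operator is
$$\Delta=\tfrac12\left(|1\rangle\langle0|\otimes CJ^\dagger+|0\rangle\langle1|\otimes JC^\dagger\right),\qquad \|\Delta\|_1=\|C\|_1 .$$
For the classifier's observable $O$, put $W=\langle1|O|0\rangle J$. Then $\operatorname{tr}O\Delta=\operatorname{Re}\operatorname{tr}W^\dagger C$. To carry out $O$, run the classifier, apply a sign to its output qubit, and run it backwards. ∎

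Call this procedure Align$(C)$. We apply it to two operators.

*The operator $\Gamma'$.* Draw $(i,j)$ with probability $\theta c_{i+j+1}$, and take $L_y=|y\rangle\otimes\iota(I-M_y)^i$ and $R_y=(I-M_y)^j$. By (4), $C=\Gamma'$.

*The operator $\Gamma/\mu$.* Let $d_k=c_k-c_{k+1}\ge0$. Draw $j\ge0$ and $l\ge1$ with probability $d_{j+l}\sqrt l/\mu$, and take
$$L_y=\frac1{\sqrt l}\sum_{i<l}|y\rangle\otimes V_y(I-M_y)^i,\qquad R_y=(I-M_y)^j .$$
Since $\sum_{l>i}d_{j+l}=c_{i+j+1}$, we get $C=\Gamma/\mu$.

These contractions are carried out by rewinding, as in [18]. One *attempt* consists of three steps.

(1) Run the circuit for $V$.
(2) Raise a fresh flag if its ancillas are zero and its label register reads $y$.
(3) If the flag is down, run the circuit backwards and require the ancillas and padding to be zero.

The flag-up branch applies $|y\rangle\otimes V_y$, and the flag-down branch applies $I-M_y$. Repetition with fresh ancillas gives powers of $I-M_y$. For the sum over $i<l$, make up to $l$ attempts coherently, stopping at the first raised flag. Then project the flags onto the uniform superposition of the $l$ strings with one raised flag.

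The distributions of the indices depend only on $\delta$. The expected number of attempts is $O(\delta^{-7})$ in both problems. Indeed, $\mathbb E(i+j)=\theta\sum_kk(k-1)c_k$ in the first, and $\mathbb E(j+l)\le\sum_kd_kk^3\le3\sum_kk^2c_k$ in the second.

### 4.4. The algorithm.

Let $\gamma=\delta^9$, $\beta=\delta^{11}$ and $r_{\max}=\lceil1/\beta\rceil$.

**Algorithm 3** Adaptive_train(examples, binary learner, $\delta$)

(1) Let $V^1=0$ and $\mathcal G=X$.
(2) For $r=1,\dots,r_{\max}$:
  (a) Form $\Gamma$ and $\Gamma'$ from $V^r$.
  (b) Let $W=\text{Align}(\Gamma/\mu)$ and $Z=\text{Align}(\Gamma')$.
  (c) Add one qubit to $\mathcal G$, and let
$$V^{r+1}=\sqrt{1-\beta}\;|0\rangle\otimes\big((1-\gamma)V^r+\gamma W\big)+\sqrt\beta\;|1\rangle\otimes Z .$$
(3) Return $\{V^r\}$.

**Algorithm 4** Adaptive_predict(predictors $\{V^r\}$, feature $x$)

(1) Draw $r$ uniformly from $\{1,\dots,r_{\max}\}$.
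(2) Run $V^r$ on $x$ and return the label register.

To carry out step 2(c), prepare the new qubit in $\sqrt{1-\beta}|0\rangle+\sqrt\beta|1\rangle$ and an ancilla in $\sqrt{1-\gamma}|0\rangle+\sqrt\gamma|1\rangle$. Use them to select among $V^r$, $W$ and $Z$, and then undo the preparation of the ancilla.

The circuit for $V^r$ appears only once in the circuit for $V^{r+1}$, so the size does not compound across rounds. A prediction runs each classifier at most once in each direction. With Section 4.3, this proves the complexity claims of Theorem 1.3.

## 5. Proof of the Efficient Theorem

For a predictor $V$, let
$$a=\operatorname{tr}V^\dagger\Gamma=\sum_y\operatorname{tr}M_y\nabla_y,\qquad G=\|\Gamma\|_1-a\ge0 .$$
By (4), $a=\sum_y\operatorname{tr}\rho_yM_yg'(M_y)$. Lemma 4.1(a) then gives
$$0\le a\le\operatorname{acc}(V)+\delta\le2. \tag{5}$$
The step toward $W$ makes progress when $G$ is large, and the step toward $Z$ makes progress when $\operatorname{opt}(\sigma)$ is large. We show that a predictor for which both are small is *globally* near optimal.

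### 5.1. A kernel identity.

For $x,x'\ge\delta$, let
$$S(x,x')=\delta\,\frac{\log x-\log x'}{x-x'},\qquad S(x,x)=\frac\delta x .$$

**Lemma 5.1.** *There are real functions $\alpha_x,\xi_x\in L^2(0,\infty)$ such that*
$$S(x,x')=\langle\alpha_x,\alpha_{x'}\rangle,\qquad 1-S(x,x')=\langle\xi_x,\alpha_{x'}\rangle+\langle\alpha_x,\xi_{x'}\rangle,\qquad \|\xi_x\|^2\le\frac{16}\delta\big(\sqrt x-\sqrt\delta\big)^2 .$$

*Proof.* Take
$$\alpha_x(v)=\frac{\sqrt\delta}{v+x},\qquad \zeta_x(v)=\frac{vx}{\sqrt\delta\,(v+x)^2}.$$
The first identity is an elementary integral. The function $\zeta_x\alpha_{x'}+\alpha_x\zeta_{x'}$ is the derivative in $v$ of $v^2/((v+x)(v+x'))$, so its integral is $1$. Therefore $\eta_x=\zeta_x-\alpha_x/2$ satisfies the second identity in place of $\xi_x$.

We correct $\eta_x$ so that it vanishes at $x=\delta$. Since $S(\delta,\delta)=1$, we have $\|\alpha_\delta\|=1$ and $\eta_\delta\perp\alpha_\delta$. Hence $\|\eta_\delta\|\le\|\zeta_\delta\|\le1$. The operator
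$$\Omega w=\langle\alpha_\delta,w\rangle\eta_\delta-\langle\eta_\delta,w\rangle\alpha_\delta$$
is skew-symmetric, has norm at most one, and maps $\alpha_\delta$ to $\eta_\delta$. Thus $\xi_x=\eta_x-\Omega\alpha_x$ still satisfies the second identity, and $\xi_\delta=0$.

Differentiating in $x$ gives $|\partial_x\zeta_x(v)|\le\delta^{-1/2}/(v+x)$, so
$$\|\partial_x\zeta_x\|^2\le\frac1{\delta x},\qquad \|\partial_x\alpha_x\|^2=\frac\delta{3x^3}\le\frac1{3\delta x}.$$
Consequently $\|\partial_x\xi_x\|\le\|\partial_x\zeta_x\|+\frac32\|\partial_x\alpha_x\|\le2/\sqrt{\delta x}$. Integrate from $\delta$ to $x$. ∎

### 5.2. A certificate of near optimality.

**Lemma 5.2.** *Every predictor satisfies*
$$\operatorname{opt}(D)-\operatorname{acc}(V)\le\delta+\operatorname{opt}(\sigma)+33\,G/\delta .$$

*Proof.* Write $\Gamma=U\Lambda$, with $\Lambda\ge0$ and $U$ an isometry. Then $\operatorname{tr}\Lambda=a+G$. Let $F=U-V$, with blocks $F_y$. Since $\Gamma-V\Lambda=F\Lambda$,
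$$V_y(\nabla_y-\Lambda)=F_y\Lambda. \tag{6}$$
Since $V$ is a contraction,
$$\sum_y\|F_y\Lambda^{1/2}\|_2^2\le2\operatorname{tr}\Lambda-2\operatorname{Re}\operatorname{tr}V^\dagger\Gamma=2G. \tag{7}$$

Fix $y$ and work in an eigenbasis of $M_y$, with eigenvalues $m_i$. Let $x_i=g(m_i)+\delta$. Write $S\circ B$ for the matrix with entries $S(x_i,x_j)B_{ij}$.

By (4), $\nabla_y$ is $\rho_y$ multiplied entrywise by the divided differences of $g$. Their reciprocals are the divided differences of $f$, which equal $1-(1-\theta)S(x_i,x_j)$. Therefore, with $B=\nabla_y-\Lambda$,
$$\rho_y=\sigma_y+(1-\theta)\big[\Lambda+(1-S)\circ B-S\circ\Lambda\big]. \tag{8}$$

Let $A_v$ and $\Xi_v$ be the diagonal matrices with entries $\alpha_{x_i}(v)$ and $\xi_{x_i}(v)$. Lemma 5.1 gives
$$(1-S)\circ B-S\circ\Lambda=\int_0^\infty\big(\Xi_vBA_v+A_vB\,\Xi_v-A_v\Lambda A_v\big)\,dv. \tag{9}$$
Lemmas 5.1 and 4.1(a) give $\int\Xi_v^2\,dv\le16M_y/\delta$. In particular, $\Xi_v$ vanishes on the kernel of $M_y$. Using the pseudoinverse, put $C_v=\Xi_vM_y^{-1}V_y^\dagger$. Then
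$$\Xi_v=C_vV_y,\qquad \int C_v^\dagger C_v\,dv\le\frac{16}\delta\,V_yM_y^{-1}V_y^\dagger\le\frac{16}\delta I .$$

Let $H_v=C_vF_y$. By (6), $\Xi_vB=H_v\Lambda$. So the integrand of (9) equals
$$H_v\Lambda H_v^\dagger-(H_v-A_v)\Lambda(H_v-A_v)^\dagger\le H_v\Lambda H_v^\dagger .$$
Thus (8) yields $\rho_y\le\sigma_y+\Lambda+Q_y$, where
$$Q_y=\int H_v\Lambda H_v^\dagger\,dv\ge0,\qquad \operatorname{tr}Q_y\le\frac{16}\delta\|F_y\Lambda^{1/2}\|_2^2 .$$

Pair these inequalities with an optimal measurement for $D$ and sum over $y$. By (7),
$$\operatorname{opt}(D)\le\operatorname{opt}(\sigma)+a+G+32\,G/\delta .$$
Now apply (5). ∎

### 5.3. Progress.

*Proof of Theorem 1.3.* Consider one round. Let $\epsilon_W$ and $\epsilon_Z$ be the relative errors of its two classifiers. By Lemma 4.2 and $\mu\le5$,
$$\operatorname{Re}\operatorname{tr}(W-V)^\dagger\Gamma\ge G-10\epsilon_W. \tag{10}$$

Let $p=\sum_y\operatorname{tr}Z_y^\dagger Z_y\sigma_y$. For any measurement $N$, the operator $\sum_y|y\rangle\otimes\iota N_y$ is a contraction, so $\|\Gamma'\|_1\ge\operatorname{opt}(\sigma)$. Cauchy–Schwarz and $\sum_y\operatorname{tr}\sigma_y\le1$ give $|\operatorname{tr}Z^\dagger\Gamma'|\le\sqrt p$. Hence Lemma 4.2 gives
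$$\operatorname{opt}(\sigma)\le\sqrt p+2\epsilon_Z\le\frac\delta2+\frac p{2\delta}+2\epsilon_Z. \tag{11}$$

Put $Y_y=V_y^\dagger(W_y-V_y)+(W_y-V_y)^\dagger V_y$, which has norm at most $4$. The update changes $M_y$ by
$$\gamma Y_y+\beta(Z_y^\dagger Z_y-M_y)-\beta\gamma Y_y+(1-\beta)\gamma^2(W_y-V_y)^\dagger(W_y-V_y).$$
Pair these four terms with $\nabla_y\ge0$ and sum over $y$.

- The first contributes at least $2\gamma(G-10\epsilon_W)$, by (10).
- The second contributes $\beta(p/\theta-a)$.
- The third contributes at least $-4\beta\gamma/\theta\ge-\beta/2$.
- The fourth is nonnegative.

The change in each $M_y$ has norm at most $4\gamma+\beta\le5\gamma$. Along the segment between the old and new values, the series in Lemma 4.1(b) bounds the second derivative of $\Phi$ by $\delta^{-7}(5\gamma)^2=25\beta$. So the Taylor remainder is at most $25\beta/2$. Using $a\le2$ and $\gamma=\beta/\delta^2$,
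$$\Phi(V^{r+1})-\Phi(V^r)\ge\frac\beta{\delta^2}\big(2G+p-20\epsilon_W-15\delta^2\big).$$

Sum over the rounds, writing $\mathbb E_r$ for the average. The potential lies in $[0,3]$, and $\beta r_{\max}\ge1$. Each of $\mathbb E_r\epsilon_W$ and $\mathbb E_r\epsilon_Z$ is at most $2\epsilon$. Therefore
$$\mathbb E_r(2G+p)\le18\delta^2+40\epsilon .$$
By Lemma 5.2 and (11), the relative error of Algorithm 4 is at most
$$\frac32\delta+\frac{33}{2\delta}\,\mathbb E_r(2G+p)+4\epsilon\le300\,\delta+700\,\epsilon/\delta. \qquad∎$$

## 6. Lower Bound

We complete the proof of Theorem 1.2. Let $X$ be one dimensional, and let $T_{s,t}$ be $1$ for $t<\frac12$ and $0$ otherwise. Put $\lambda=\sqrt{8\epsilon}\le1$. For each label $z$, let $D^z$ give probability $(1-\lambda)/n$ to every label and an extra $\lambda$ to $z$.

Every half-size subset has probability $(1\pm\lambda)/2$. Hence
$$e(D^z)=\int_0^{\lambda/2}t\,dt=\lambda^2/8=\epsilon .$$
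Any decoder outputs some label $z$ with probability at most $1/n$. Its relative error on $D^z$ is at least $(1-\frac1n)\lambda=(1-\frac1n)2\sqrt{2\epsilon}$. ∎

## 7. Inconsistency of Finite Codes

A *finite output code* is a finite list of vectors $w\in[-1,1]^n$. Each defines a binary problem with signed operator $\sum_yw_y\rho_y$. This covers subsets, ignored classes, importance weights, and Probing at finitely many thresholds. A decoder is *consistent* if it maps optimal binary classifiers to an optimal measurement. We construct different problems that share optimal binary classifiers but share no optimal measurement.

*Proof of Theorem 1.5.* Let $u_1,u_2,u_3$ be unit vectors at mutual angles of $120^\circ$ in a plane of $\mathbb R^3$. Let $\vec\sigma$ be the vector of Pauli matrices, and fix $0<b<\frac16$. For small $v$ in that plane, define
$$\rho_y=\big(c-|bu_y-v|\big)I+b\,u_y\cdot\vec\sigma\qquad(y=1,2,3),$$
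where $c=c(v)$ makes the total trace one. All other classes are empty. At $v=0$ the coefficient of $I$ is $\frac16$, so these operators are positive definite for small $v$.

Consider a column with $(w_1,w_2,w_3)\ne0$. The other columns have signed operator zero, so every classifier is optimal for them. The traceless part of $\sum_yw_y\rho_y$ does not depend on $v$, so neither do its eigenvectors. At $v=0$ its eigenvalues are
$$\tfrac16\sum_{y\le3}w_y\pm b\,\Big|\sum_{y\le3}w_yu_y\Big| .$$
The two terms are not both zero, so an eigenvalue vanishes for at most one $b$. Choose $b$ to avoid these finitely many values. Then the same binary classifiers are optimal for all small $v$.

Let $\Lambda=cI+v\cdot\vec\sigma$ and $\hat u_y=(bu_y-v)/|bu_y-v|$. Then
$$\Lambda-\rho_y=|bu_y-v|\,(I-\hat u_y\cdot\vec\sigma)\ge0 ,$$
and $\Lambda$ is positive definite. So accuracy is at most $\operatorname{tr}\Lambda$. Equality holds exactly when $M_y=m_y(I+\hat u_y\cdot\vec\sigma)$ for $y\le3$ and the other $M_y$ vanish.

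The point $v$ is interior to the triangle with vertices $bu_y$. Hence the conditions $\sum m_y=1$ and $\sum m_y\hat u_y=0$ have a unique solution, and it is positive. The optimal measurement is therefore unique and determines the directions $\hat u_y$, which in turn determine $v$. No measurement is optimal for two different values of $v$. ∎

## 8. Practical Variants

(1) *Few binary problems.* Algorithm 1 can be made finite at a small additive cost. Take any code with $|\mathbb E_s\chi_s(y)\chi_s(y')|\le b$ for $y\ne y'$. By Hoeffding's inequality, $O(b^{-2}\log n)$ random subsets suffice. Use only the $m$ thresholds $(j-\frac12)/m$. If the average relative error of these classifiers is at most $\epsilon$, the minimax decoder has relative error at most
$$2\sqrt{2\epsilon}+\frac1m+2b .$$

To see this, use each classifier on its whole interval of thresholds. The function $t\mapsto\operatorname{tr}(\rho_s-t\rho)_+$ is convex with slope in $[-1,0]$, so the midpoint rule underestimates $e(D)$ by at most $1/(8m^2)$. In the double sum in (3), the terms with $y\ne y'$ now total at most $b\sum_y\|E_y\|_1\le2b$ in absolute value. The rest of Section 3 is unchanged.

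(2) *Quantum labels.* We prove Corollary 1.4 by the standard correspondence between dense coding and teleportation; see [7] for a recent use. Let $k=2^\ell$. Encode half of a maximally entangled state $|\phi\rangle$, apply the noise, and call the result $\omega$, on a reference $Q$ and an output $X$. The entanglement fidelity of a recovery channel is the overlap of the recovered state with $|\phi\rangle$.

Let the labels be the $k^2$ Pauli operators $P$ on $Q$, with $\rho_P=k^{-2}P\omega P^\dagger$. A recovery channel followed by a Bell measurement is a classifier, and its accuracy equals the fidelity.

Conversely, take a classifier $(N_P)$. Prepare $|\phi\rangle$ on fresh registers $Q''Q'$, classify $Q''X$, and on outcome $P$ apply $P^{\mathsf T}$ to the output $Q'$. As a map from $Q$ to $Q''$,
$$\langle\phi|_{QQ'}\,P^{\mathsf T}_{Q'}\,|\phi\rangle_{Q''Q'}=P/k .$$
So this channel has fidelity $\sum_P\operatorname{tr}N_P\rho_P$. The two optima therefore agree, and so do the two shortfalls. ∎

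## 9. Conclusion

Nearly optimal binary classification suffices for nearly optimal multiclass classification even when the feature is a quantum state. With the PECOC binary problems, quantum features leave the worst case relative error unchanged for $\epsilon\le\frac18$. With adaptivity and reversible classifiers, a square root bound is attained by a circuit of polynomial size.

The results have limits. The one round decoder needs a bound on $\epsilon$, and we give no efficient algorithm for it. The adaptive reduction uses many rounds, and we do not show that its exponent is optimal. Classically, adaptive reductions achieve linear relative error [4]. Whether an efficient reduction can do so for quantum features is left open.
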